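# Multi-Robot Adversarial Patrolling: The Price of One Extra Segment

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $k$ unit-speed robots circling a perimeter of $N$ segments detects every penetration that lasts $t$ steps, provided $N\le kt$. We ask what can be guaranteed on a slightly longer perimeter, against an adversary that knows the patrol, watches the robots and chooses its moment. Counting forces a penetration probability of only $1-kt/N$, which can be as small as $1/N$. We prove that if $t\ge3$ and $N>kt$, the adversary penetrates with probability greater than $1/40$ against every patrol, whatever memory and coordination the robots use. Accepting a risk of 2.5% therefore does not save a single robot, however large the team. The cause is combinatorial: from every placement of the robots there is a fixed schedule of attacks, at most 29 at a time, that the team cannot detect in full even if it knows the schedule. For $t\le2$ the gap disappears if robots turn for free. Finally, for $t\ge3$ and $N>kt$, we show that if the adversary's observations are $\Delta$ steps old, the optimal penetration probability is $(1-kt/N)+t/(t+\Delta)$ up to absolute constant factors.

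## 1. Introduction

In adversarial perimeter patrol, a team of robots travels along a closed path and tries to detect an intruder, who needs $t$ time steps to cross it. Agmon, Kaminka, and Kraus (2011) studied this problem against a full-knowledge adversary. Their robots keep a common distance $d$ and turn around together at random. When $t\ge d$ no turning is needed and detection is certain. Just below this threshold their guarantee is far from certainty: for $d=9$ and $t=8$ they report an optimal detection probability of 0.423.

We ask whether this sudden drop belongs to their family of patrols or to the perimeter itself. Suppose that 100 robots guard 10,000 segments against an intruder who needs 100 steps, and that one segment is added. In any 100 steps the robots can still visit all segments but one. One might expect a large team to keep that segment unpredictable, for instance by rushing toward a wide gap while opening another at a random, distant place. Against an adversary that must attack at once, this works (Section 4.4). Can it be kept up?

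We show that it cannot. The following results hold for all $t\ge3$ and $N>kt$, where $N$ is the number of segments and $k$ the number of robots.

- From every placement there is a schedule of attacks, at most 29 of them active at once, that no motion of the robots detects in full (Theorem 4).
- Against every randomized patrol, a single intruder who may wait succeeds with probability greater than $1/40$ (Theorem 6). An expected wait of $O(tN^2)$ steps suffices for probability greater than $1/80$ (Theorem 8).
- If the intruder's information is $\Delta$ steps old, the optimal penetration probability is $\Theta\big(1-kt/N+t/(t+\Delta)\big)$, with constants independent of all four parameters (Theorem 11). A formation that reverses rarely attains this order.

The lower bounds assume neither a Markovian strategy, nor even spacing, nor synchronized turns. We do not claim that the constants are best possible.

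Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the gap. Section 5 treats waiting time, outdated observations and other sensors, and Section 6 concludes.

## 2. Related Work

Agmon et al. (2011) compute the best turning probability of a synchronized formation in polynomial time. Buermann and Zhang (2020) obtain closed formulas for the detection probabilities of such patrols, and Oshrat, Agmon, and Kraus (2020) let the policy depend on location along a fence. These works optimize within a family of strategies, whereas we bound all strategies. Sless, Agmon, and Kraus (2014) study two coordinated attacks when a robot must stop to inspect an intruder. Our robots never have to stop.

Brázdil, Kučera, and Řehák (2018) bound the protection achievable by arbitrary history-dependent team strategies by counting visits. Duan, Paccagnan, and Bullo (2020) give a bound of the same kind for one Markovian robot. In our setting, counting gives a penetration probability of at least $1-kt/N$. To our knowledge, no earlier bound for arbitrary teams on a perimeter stays away from zero as $kt/N$ tends to 1.

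Neighboring models have no such gap. An unseen patroller on a cycle attains the counting bound (Alpern, Morton, & Papadaki, 2011). Lin (2019) shows that visible patrollers attain it too, if they are dispatched from a base and only their long-run dispatch rate is limited. A delay between the intruder's decision and its entry appears in the framework of Basilico, Gatti, and Amigoni (2009).

We borrow two ideas. Exchanging the names of equally fast robots when they meet, and then constraining each robot through its neighbor, is familiar from deterministic fence patrolling (see Kawamura & Kobayashi, 2015). Lemma 5 is a one-dimensional form of the local lemma of Erdős and Lovász (1975), in the spirit of Shearer (1985) and of Liggett, Schonmann, and Stacey (1997). We prove the version that we need.

## 3. Robot and Environment Model

### 3.1 The Environment and the Robots

The perimeter is a cycle of $N$ segments. At each integer time $s\ge0$, each of $k\ge1$ robots occupies a segment. In one step a robot stays in place or moves to an adjacent segment. Robots may share segments and pass one another. A *patrol* is any probability distribution on the infinite trajectories of the team.

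A robot that needs $\tau$ steps to turn around simply stays in place for those steps. Our lower bounds therefore apply to all three movement models of Agmon et al. (2011), with any turning cost.

### 3.2 Adversarial Model

The *attack* $(s,p)$ starts at time $s$ on segment $p$ and is active at times $s+1,\dots,s+t$. It is *detected* if a robot occupies $p$ at one of these times, and *missed* otherwise. The robots do not react to attacks unless we say so.

The adversary knows the patrol and the history $\mathcal F_s$ of the robots up to time $s$. The *risk* of a patrol is the supremum of
$$\Pr[(s,p)\text{ is missed}\mid\mathcal F_s]$$
over all $s$, all $p$ and all histories of positive probability. One minus the risk is the probability of penetration detection at the weakest spot.

If $N\le kt$, robots circling with gaps of at most $t$ have risk 0. In general the team visits at most $kt$ segments in $t$ steps, so the risk is at least $1-kt/N$. We call this the *counting bound*. Unless stated otherwise, we assume from now on that
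$$t\ge3\qquad\text{and}\qquad N>kt.$$

### 3.3 Ordering the Robots

Unroll the cycle onto the integers, with a copy of each robot in every period. Let the robots move at constant speed between integer times, and exchange names whenever two of them cross. This does not change the occupied segments. We obtain positions $x_i(s)$, $i\in\mathbb Z$, satisfying
$$x_i(s)\le x_{i+1}(s),\qquad x_{i+k}(s)=x_i(s)+N,\qquad |x_i(s+1)-x_i(s)|\le1 .$$
An attack on an integer $p$ means an attack on segment $p \bmod N$.

The *height* of robot $i$ is
$$y_i(s)=x_i(s)-it .$$
It changes by at most 1 per step. Since $y_{i+k}(s)\ge y_i(s)+1$, the heights tend to $\pm\infty$ as $i\to\pm\infty$. Replacing $i$ by $i-z$ and $x$ by $x-zt$ preserves heights, so we may give any robot the name 0.

## 4. A Gap in the Probability of Penetration

We first construct many attacks that cannot all be detected, although only a few overlap in time. We then deduce that a single attack has a substantial chance of success.

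### 4.1 Passing a Duty from Robot to Robot

A robot that is due at some point cannot also attend to an attack far behind it. That duty falls to the next robot, which must reach a greater height.

**Lemma 1.** *Let $1\le v<t/2$. Suppose that $y_i(\sigma)\ge h$ and $s+v+1\le\sigma\le s+t-v$, and put $p=(i-1)t+h+v$. Then one of the following holds.*

**a.** *$y_{i-1}(\sigma')\ge h+v$ for some $\sigma'\in[s+1,s+t]$.*

**b.** *$x_{i-1}(\sigma')<p<x_i(\sigma')$ for all $\sigma'\in[s+1,s+t]$, and so $(s,p)$ is missed.*

*Proof.* Every $\sigma'\in[s+1,s+t]$ satisfies $|\sigma'-\sigma|\le t-v-1$. Hence $x_i(\sigma')\ge it+h-(t-v-1)=p+1$. If **a** fails, then also $x_{i-1}(\sigma')<p$ throughout. As the robots are ordered, none of them visits $p$. □

For $h\ge0$, say that robot $i$ is *on time for $h$* if $y_i(\sigma)\ge h$ at some time $\sigma\le h$. We call such a $\sigma$ a *witness*. This event is determined by time $h$. The speed limit has three consequences:

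- A robot that is on time for $h$ is on time for every level in $[0,h]$.
- A robot with $y_i(0)<0$ is never on time.
- If $y_i(0)\le t$, then every witness lies in $[h-t,h]$.

We will pass the duty of being on time down the line until it reaches a robot of negative initial height. We cannot control the direction in which the duty starts, so we prepare for both. The *mirror image* of the team is given by $x_i'=2t-x_{1-i}$. Its heights are $y_i'=t-y_{1-i}$.

**Lemma 2.** *Robot 0 can be chosen so that the team and its mirror image both satisfy the following condition, each with its own index $a\in[-2N,0]$:*
$$
\begin{gathered}
y_a(0)<0,\qquad y_i(0)\le t\ \text{ for } a\le i\le0,\qquad y_0(0)\le t/2,\\
\text{and either }\ y_0(0)\le0\ \text{ or }\ y_{-1}(0)<t .
\end{gathered}\tag{$*$}
$$

*Proof.* All heights in this proof are taken at time 0. Let $b$ be the least index with $y_b>t$, and let $a$ be the largest index below $b$ with $y_a<0$. All heights strictly between these indices lie in $[0,t]$. Each residue class modulo $k$ has at most $t+1$ such heights, so $b-a\le k(t+1)+1\le2N$.

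Let $e$ be the least index above $a$ with $y_e\ge t$, so that $e\le b$. Give the name 0 to the largest index in $[a,e)$ whose height is at most $t/2$. All heights with index in $[a,0]$ are less than $t$. This gives $(*)$, since $y_0<0$ if $a=0$, and $y_{-1}<t$ otherwise.

For the mirror image use the index $1-b$. The first three requirements follow from $y_b>t$, from $y_1,\dots,y_b\ge0$, and from $y_1>t/2$. If $y_1\ge t$, then $y_0'\le0$. Otherwise $e\ge2$, so $y_2>t/2$ and $y_{-1}'<t$. □

### 4.2 A Schedule of Attacks That Cannot Be Met

The witness is not known in advance, so we cover its possible values with a few attacks. Choose integers $u$ and $r$ as follows.

| $t$ | 3 | 4 | 7 or 8 | any other $t\ge5$ |
|---|---|---|---|---|
| $u$ | 1 | 1 | 2 | $\lceil t/6\rceil$ |
| $r$ | 4 | 3 | 3 | 2 |

In every case
$$r(t-2u)\ge t+1\qquad\text{and}\qquad r\lceil t/u\rceil\le12. \tag{1}$$
In particular, $u<t/2$. For $0\le j<r$ put $o_j=\min\{j(t-2u),\,2u+1\}$. Let $A(i,h)$ consist of the attacks
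$$\big(h-t+u-o_j,\ \ (i-1)t+h+u\big),\qquad 0\le j<r,$$
omitting those with a negative start time.

With $v=u$, the $j$th attack satisfies the timing condition of Lemma 1 for $\sigma$ in the *slot*
$$[\,h-t+2u+1-o_j,\ \ h-o_j\,].$$
Each slot contains $t-2u$ integers, and consecutive offsets differ by at most $t-2u$. Moreover $o_0=0$, and $o_{r-1}=2u+1$ by (1). Hence the slots cover $[h-t,h]$. Each of the attacks ends by time $h+u$.

With robot 0 chosen by Lemma 2, the schedule has three parts.

1. Five *opening attacks* start at time 0, on the segments $t+j(t-u)$ for $j=-2,\dots,2$.
2. The *left chain* consists of the sets $A(-n,\,t+nu)$ for $0\le n<|a|$. The set with index $n$ attacks segment $t-(n+1)(t-u)$.
3. The *right chain* is the left chain of the mirror image, reflected back.

**Lemma 3.**

**a.** *Suppose that $y_i(0)\le t$, that $h>t+u$, and that robot $i$ is on time for $h$. If all attacks in $A(i,h)$ are detected, then robot $i-1$ is on time for $h+u$.*

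**b.** *Suppose that $(*)$ holds, that the opening attacks are detected, and that robot 0 is on time for $t$. If $n\le|a|$ and the first $n$ sets of the left chain are detected, then robot $-n$ is on time for $t+nu$.*

*Proof.* In part **a** all start times are at least $h-t-u-1\ge0$, so no attack is omitted. The witness lies in some slot, and Lemma 1 applies.

For part **b**, part **a** handles every step except the first two. In those two steps, the slot containing the witness $\sigma$ may belong to an omitted attack, and then $\sigma\le t-u$. If also $\sigma\ge u+1$, we can apply Lemma 1 to the opening attack on the same segment, which ends at time $t$. It therefore suffices to find witnesses $\sigma\ge u+1$ for robots $0$ and $-1$.

For robot 0 we have $\sigma\ge t-y_0(0)\ge t/2>u$. For robot $-1$ we have $\sigma\ge t+u-y_{-1}(0)$, which exceeds $u$ if $y_{-1}(0)<t$. In the remaining case of $(*)$ we have $y_0(0)\le0$, so the witness of robot 0 is $t$. It lies in the slot with $j=0$, whose attack starts at time $u$. Lemma 1 then gives robot $-1$ a witness that is at least $u+1$. □

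**Theorem 4.** *Let $t\ge3$ and $N>kt$. For every initial placement there is a schedule of $O(N)$ attacks, at most 29 of them active at any time, such that every motion of the robots misses at least one.*

The schedule depends only on the initial placement. The theorem therefore holds even if the robots are told the entire schedule before they move.

*Proof.* Suppose that all attacks are detected. If the opening attack $(0,t)$ is detected by a robot of index at most 0, then robot 0 is on time for $t$. Otherwise it is detected by a robot of index at least 1, and robot 0 of the mirror image is on time for $t$. The opening attacks are symmetric about $t$, so we may assume the first case. By Lemma 3b, robot $a$ is on time for $t+|a|u$. This contradicts $y_a(0)<0$.

Each chain has at most $2Nr\le8N$ attacks. Its start times lie in $r$ arithmetic progressions of difference $u$. By (1), at most 12 of its attacks start in any $t$ consecutive times. Thus at most $12+12+5$ attacks are active at once. □

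### 4.3 From Many Attacks to One

A union bound over the schedule would give a risk of order only $1/N$. The next lemma replaces the length of the schedule by its overlap.

**Lemma 5.** *Let $m\ge2$, $\eta=3/(10m)$ and $\rho=1-1/(2m)$. Let $H,B_1,\dots,B_M$ be events, and put $G_n=H\setminus(B_1\cup\dots\cup B_n)$. Suppose that $\Pr[H]>\eta+2/5$, that $\Pr[B_n]\le\eta$ for all $n$, and that*
$$\Pr[B_n\cap G_{n-m}]\le\eta\Pr[G_{n-m}]\qquad\text{for } n>m.$$
*Then $\Pr[G_M]\ge\rho^M(\Pr[H]-\eta-2/5)$.*

*Proof.* The case $M=0$ is trivial. Put $g_n=\Pr[G_n]$ for $n\ge1$ and $g_n=1$ for $n\le0$. The hypotheses give $g_{n+1}\ge g_n-\eta g_{n+1-m}$ for $n\ge1$. Also
$$\rho^{1-m}=\Big(1+\frac1{2m-1}\Big)^{m-1}<\sqrt e<\frac53 ,$$
so $\eta\rho^{1-m}\le1-\rho$. For $n\ge1$ define
$$I_n=g_n-\eta\sum_{j=1}^{m-1}\rho^{-j}g_{n+j-m}.$$
Then
$$I_{n+1}\ \ge\ (1-\eta\rho^{1-m})\,g_n-\rho\eta\sum_{j=1}^{m-1}\rho^{-j}g_{n+j-m}\ \ge\ \rho I_n .$$
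Finally,
$$I_1=g_1-\eta\,\frac{\rho^{1-m}-1}{1-\rho}\ \ge\ \Pr[H]-\eta-\frac35\cdot\frac23 .$$
Since $g_M\ge I_M$, the lemma follows. □

**Theorem 6.** *Let $t\ge3$ and $N>kt$. Against every patrol, the adversary has a strategy that launches one attack, at an almost surely finite time, and is missed with probability greater than $1/40$. In particular, every patrol has risk greater than $1/40$.*

*Proof.* Let $m=12$, so that $\eta=1/40$. Call the patrol *exposed at time $s$* if, given $\mathcal F_s$, some attack starting at $s$ is missed with probability greater than $\eta$. The adversary launches such an attack at the first exposed time. We must show that this time is almost surely finite.

Condition on the initial placement, and suppose that the patrol is not exposed at time 0. Then all five opening attacks are detected with probability at least $1-5\eta=7/8$. When they are, robot 0 is on time for $t$ in the team or in its mirror image. By symmetry we may assume that the event
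$$H=\{\text{the opening attacks are detected and robot 0 is on time for } t\}$$
has probability at least $7/16$. This event is determined by time $t$.

List the $M\le8N$ attacks of the left chain by their start times $s_1\le\dots\le s_M$. Let $B_n$ be the event that the $n$th attack is missed and the patrol is not exposed at time $s_n$. By the definition of exposure,
$$\Pr[B_n\mid\mathcal F_{s_n}]\le\eta .$$
At most $m$ attacks start in any $t$ consecutive times, so $s_n\ge s_{n-m}+t$ for $n>m$. Hence $G_{n-m}$ is determined by time $s_n$. Lemma 5 applies and gives
$$\Pr[G_M]\ge\rho^{8N}\Big(\frac7{16}-\frac1{40}-\frac25\Big)=\frac{\rho^{8N}}{80}.$$

On $G_M$ the event $H$ holds, so by Lemma 3b some attack of the left chain is missed. None of the events $B_n$ occurs, so the patrol is exposed when that attack starts.

Thus the patrol is exposed by time $2Nu$ with probability at least $\rho^{8N}/80$. Conditioned on any history, the continuation of a patrol is again a patrol. The same bound therefore applies from every history, and an exposed time occurs almost surely. □

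**Corollary 7.** *Let $t\ge3$ and $0\le\varepsilon\le1/40$. The least number of robots that can patrol $N$ segments with risk at most $\varepsilon$ is exactly $\lceil N/t\rceil$.*

### 4.4 Examples

**The adversary may have to wait.** Let $N=kt+1$ with $k\ge2$, and place the robots at $0,t,\dots,(k-1)t$. Choose $j$ uniformly from $\{1,\dots,k-1\}$. For $t$ steps, the robots starting at $jt$ or above move up and the others move down. Only segments in $[(j-1)t,\,jt]$ can remain unvisited. Every attack starting at time 0 is therefore missed with probability at most $2/(k-1)$. So Theorem 6 cannot be proved by examining a single, arbitrarily chosen moment.

**The condition $t\ge3$ is needed when turning is free.** For $t=1$ and $N=k+1$, keep all segments but one occupied. Shifting an arc of robots moves the empty segment to a uniformly random place in one step. The risk is $1/(k+1)$.

For $t=2$ and $N=2(k+1)$, let the robots at time $s$ occupy all but one of the segments with the parity of $s$. Number the segments so that the vacancy is at 0, and choose $j$ uniformly from $\{0,\dots,k\}$. The robots at $2,\dots,2j$ step down and the others step up, which leaves the new vacancy at $2j+1$. Exactly one active time of an attack has the parity of its segment. The risk is again $1/(k+1)$, which equals the counting bound.

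For $k=2$ this last patrol detects with probability $2/3$. Two evenly spaced robots on six segments act as one robot on a triangle, for which the optimum is $(\sqrt5-1)/2<2/3$ (Brázdil et al., 2018, Example 1). Even spacing can thus be strictly suboptimal when turning is free, which is one reason we have not assumed it.

## 5. Accounting for Waiting Time, Outdated Knowledge and Sensing

### 5.1 An Adversary with Limited Patience

The proof of Theorem 6 gives only an exponential bound on the waiting time. A binary search along the chain makes it polynomial.

**Theorem 8.** *Let $t\ge3$ and $N>kt$. Against every patrol, the adversary can launch one attack that is missed with probability greater than $1/80$, after an expected wait of $O(tN^2)$ steps.*

*Proof.* Take $m=24$ and $\eta=1/80$. Define exposure and $H$ as in Theorem 6, so that now $\Pr[H]\ge15/32$. We replace the left chain by a shorter, adaptive schedule that also contains a missed attack whenever $H$ holds.

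Put $\lambda=\lceil2t/u\rceil$ and $h_\ell=t+\ell\lambda u$. Round 0 consists of the first $\lambda$ sets of the left chain. If $|a|\le\lambda$, this is the whole chain and we stop. Each round $\ell\ge1$ begins with indices $a\le\alpha<\beta\le0$, known by time $h_{\ell-1}$, with two properties:

- Robot $\alpha$ is not on time for $h_\ell$.
- If $H$ holds and all attacks of earlier rounds are detected, then robot $\beta$ is on time for $h_\ell$.

By Lemma 3b, the pair $(a,-\lambda)$ serves for round 1. In round $\ell$ put $\gamma=\lceil(\alpha+\beta)/2\rceil$ and schedule
$$A(\beta-n,\,h_\ell+nu)\quad\text{and}\quad A(\gamma-n,\,h_\ell+nu),\qquad 0\le n<\lambda .$$
None of these attacks starts before $h_\ell-t-u-1\ge h_{\ell-1}$.

At time $h_\ell$ we see whether robot $\gamma$ is on time for $h_\ell$. If it is, the next pair is $(\alpha,\gamma-\lambda)$. Otherwise the next pair is $(\gamma,\beta-\lambda)$. If the new pair is increasing, Lemma 3a preserves both properties. If it is not, we stop. In that case, $H$ and the detection of all attacks would carry the duty to a robot that is not on time, which is impossible.

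The difference $\beta-\alpha$ is at least halved in every round, so there are at most $\log_2N+3$ rounds. Each has at most $2r\lambda\le48$ attacks. The start times are fixed in advance, and at most 24 attacks start in any $t$ consecutive times. The segment of each attack is known at its start time. Define $B_n$ as before, taking it to be empty once the schedule has stopped.

Lemma 5 applies, with $\rho^{48}=(47/48)^{48}>1/3$. Hence, from every history, the patrol is exposed within $O(t\log N)$ steps with probability $\Omega(N^{-\log_23})$. The expected wait is $O(tN^{\log_23}\log N)=O(tN^2)$. □

### 5.2 An Adversary with Outdated Observations

Suppose now that an attack starting at time $s\ge\Delta$ must be chosen from $\mathcal F_{s-\Delta}$, where $\Delta\ge0$ is an integer. The *$\Delta$-risk* of a patrol is the supremum of $\Pr[(s,p)\text{ is missed}\mid\mathcal F_{s-\Delta}]$. Let $R_\Delta(N,k,t)$ be its infimum over all patrols, and put $\delta=1-kt/N$. The counting bound still gives $R_\Delta\ge\delta$.

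**Lemma 9.** *$R_\Delta\le2\delta+28t/(t+\Delta)$, even for robots that need $\tau\le t$ steps to turn.*

*Proof.* The bound exceeds 1 if $\Delta<4t$, so assume that $W=\lfloor\Delta/4\rfloor\ge t$. The robots move as a rigid formation with offsets $\lfloor iN/k\rfloor$. Divide time into periods of $2W$ steps. In each period, choose $J$ uniformly from $\{0,\dots,W-1\}$, independently of the other periods. The formation advances $J$ steps, spends $\tau$ steps turning, and moves the other way for the rest of the period.

Fix an attack $(s,p)$, and fix a whole period inside $[s-\Delta,s]$. The choices in this period and in later ones are independent of $\mathcal F_{s-\Delta}$. Only a turn of a later period can interrupt the straight motion between times $s$ and $s+t$. Such a turn must begin at one of fewer than $2t$ times, so this happens with probability at most $2t/W$.

Now fix the choices of all other periods, and suppose that the motion during the attack is straight. The visited integers form disjoint blocks of length $t$, one for each robot. Any $2W$ consecutive integers contain at least $2Wk/N-2$ whole blocks, and hence at most $2W\delta+2t$ unvisited integers. The remaining choice $J$ translates the blocks by $\pm2J$. The attack is therefore missed with probability at most $2\delta+2t/W$.

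In total the $\Delta$-risk is at most $2\delta+4t/W$. Since $t+\Delta\le7W$, the bound follows. □

For the lower bound, the schedule of Section 4 is no longer available, because the adversary does not know the current placement. We use many parallel chains instead, and show that one missed attack can break only one of them.

**Lemma 10.** *There is an absolute constant $c>0$ such that $R_\Delta\ge c/q$, where $q=\lceil(t+\Delta)/t\rceil$.*

*Proof.* Put $T=qt\ge t+\Delta$ and $D=27T$. Suppose that a patrol has $\Delta$-risk at most $\eta=c/q$, with $c$ sufficiently small. Condition on the initial placement.

*Step 1: initial heights rise slowly.* Let $0<j-i\le602q$. Consider the attacks starting at time $\Delta$ on the integers strictly between $x_i(0)+T$ and $x_j(0)-T$. Only robots $i+1,\dots,j-1$ can detect them, and each detects at most $t$. Taking expectations,
$$(1-\eta)\big(x_j(0)-x_i(0)-2T-1\big)\le(j-i-1)t .$$
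For $c\le1/1204$ this gives
$$y_j(0)-y_i(0)\le2T+2\eta(j-i)t\le3T .$$

*Step 2: a flat stretch.* Let $b$ be the least index with $y_b(0)>D$, and let $a$ be the largest index below $b$ with $y_a(0)<-D$. Let $e$ be the least index above $a$ with $y_e(0)\ge0$. By Step 1, $e-a>602q$, and the initial heights with index in $[e-602q,e)$ lie in $[-3T,0)$. Give the name 0 to robot $e-301q$. Then
$$|y_i(0)|\le3T\ \text{ for } |i|\le300q,\qquad |y_i(0)|\le D\ \text{ for } a<i<b .$$
The reflection $x_i\mapsto-x_{-i}$ negates heights and preserves these properties, with $a$ and $b$ exchanging roles. We may therefore assume that the event
$$E_0=\{y_0(26T)\ge0\}$$
has probability at least $1/2$.

*Step 3: chains on a grid.* Let $w=\lfloor t/3\rfloor$. Let $\Lambda$ be the set of integers whose remainder in $\{0,\dots,t-1\}$ is a multiple of $w$. It has $\kappa\le5$ elements per period $t$, and its gaps are at most $w$.

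A *state* is a triple $(i,h,\sigma)$ with
$$a\le i\le0,\qquad h\in\Lambda,\qquad y_i(\sigma)\ge h,\qquad \sigma\le h+D .$$
No state has $i=a$, because $y_a(0)<-D$. Every state has $\sigma\ge h-D$, because $y_i(0)\le D$. The level $h$ of a state can be lowered to any $h'\in\Lambda$ with $D\le h'\le h$, by lowering $\sigma$ by the same amount.

Given a state with $\sigma\ge T$, let $h+v$ be the successor of $h$ in $\Lambda$. Let $f$ be the least element of $\Lambda$ with $f\ge\sigma+v$, and put $s=f-t$. Then $s>\sigma-t\ge\Delta$. Since $f\le\sigma+v+w-1$ and $2v+w\le t$, the timing condition of Lemma 1 holds. Since $h+v+D\in\Lambda$, we also have $f\le h+v+D$.

In case **a** of Lemma 1 we pass to a state $(i-1,h+v,\sigma')$ with $|\sigma'-\sigma|<t$. In case **b** we say that the chain *breaks* at the missed attack $(s,(i-1)t+h+v)$. Both the position and the end time of this attack belong to $\Lambda$.

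*Step 4: phases.* Put $K=60\kappa q\le300q$, $i_n=-nK$ and $h_n=59nT$. For $n\ge1$, let $E_n$ be the event that some state $(i_n,h_n,\sigma)$ exists. For every $n\ge0$, the event $E_n$ is determined by time $h_n+D$. It is empty once $i_n\le a$.

On $E_n$ we start a chain at robot $i_n$ from each level in $\Lambda\cap(h_n-T,h_n]$. For $n=0$ we use $\sigma=26T$, and for $n\ge1$ we lower the given state. There are at least $q$ chains. Run each for $K$ steps, which raises its level by $60T$. If any chain does not break, then $E_{n+1}$ holds.

We check that the attacks involved start late enough.

- For $n\ge1$, every state reached has $\sigma>h_n-28T\ge T$. Each attack therefore satisfies $s-\Delta>h_n-29T>h_{n-1}+D$.
- For $n=0$, a first state with $\sigma<T$ could occur only after more than $25q$ steps. Its level would then exceed $4T$, whereas $y_i(\sigma)\le3T+\sigma<4T$. So no such state occurs, and each attack has $s\ge\Delta$.

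The positions of these attacks lie in a fixed interval of length $361T$, and their end times lie in $(h_n-28T,\,h_n+87T]$. Both belong to $\Lambda$. The attacks thus come from a fixed set $Q_n$ of at most $Cq^2$ pairs $(s,p)$, all obeying the bounds on $s$ just stated. Here $C$ is an absolute constant.

Different chains of a phase break at different pairs. Indeed, the inequalities $x_{i-1}<p<x_i$ determine $i$, and then $p$ determines the level. Different chains have different levels at the same robot. Consequently, on $E_n\setminus E_{n+1}$ at least $q$ attacks of $Q_n$ are missed.

*Step 5: conclusion.* Take $c\le1/(4C)$. By Markov's inequality, at least $q$ attacks of $Q_n$ are missed with probability at most $Cq^2\eta/q\le1/4$. For $n\ge1$ this holds conditionally on $\mathcal F_{h_{n-1}+D}$. Writing $g_n=\Pr[E_0\cap\dots\cap E_n]$, we obtain
$$g_0\ge\tfrac12,\qquad g_1\ge g_0-\tfrac14,\qquad g_{n+1}\ge g_n-\tfrac14g_{n-1}\quad(n\ge1).$$
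By induction, $g_{n+1}\ge g_n/2>0$ for all $n$. But $E_n$ is eventually empty, a contradiction. □

Since $q\le2(t+\Delta)/t$, the counting bound and Lemmas 9 and 10 give the following theorem.

**Theorem 11.** *For all $t\ge3$, $N>kt$ and $\Delta\ge0$,*
$$R_\Delta(N,k,t)=\Theta\!\left(1-\frac{kt}{N}+\frac{t}{t+\Delta}\right),$$
*with absolute constants. The same holds for robots with any turning cost $\tau\le t$.*

### 5.3 Other Sensing Models

Imperfect detection can only increase the chance that an attack is missed, so our lower bounds on risk remain valid under it. A longer, two-sided sensing range moves the threshold but leaves the gap in place.

**Proposition 12.** *Let $t\ge3$, and let a robot at $x$ sense the segments $x-L,\dots,x+L$. If $N\le k(t+2L)$, risk 0 is attainable. If $N>k(t+2L)$, the conclusions of Theorems 4, 6 and 8 hold.*

*Proof.* A robot moving straight senses $t+2L$ segments during an attack, which gives the first claim.

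For the second, define $y_i=x_i-i(t+2L)$. In Lemma 1 take $p=(i-1)(t+2L)+h+v+L$. The same calculation gives $x_i-L>p$ throughout the attack. If case **a** fails, then also $x_{i-1}+L<p$, and the attack is missed.

Change the positions in $A(i,h)$ accordingly, and reflect about $t+L$, so that again $y_i'=t-y_{1-i}$. Place the opening attacks on $t+L$ and on the first two segments of each chain. Detection of $(0,t+L)$ again implies that $y_0\ge t$ or $y_1\le0$ at one of its active times. The remaining arguments involve only heights and times, and are unchanged. □

## 6. Summary

For penetration times $t\ge3$, patrolling a perimeter against a full-knowledge adversary has a gap. Either the team is large enough to detect every attack by circling, or every patrol is beaten with probability greater than $1/40$. Memory, asymmetric roles and large teams cannot close this gap. Delaying the adversary's observations does narrow it, and we have determined the rate up to constant factors.

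The best constant in Theorem 6 remains open, as does the least number of simultaneous attacks in Theorem 4. It would also be interesting to know whether a wait polylogarithmic in $N$ suffices in Theorem 8, and which patrol graphs other than cycles have such a gap.
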